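# Privacy Amplification by Circulation: A Cube-Root Law for a Token on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized model of Cyffers and Bellet, a token travels around a ring and is updated by users who keep no state. With one lap, network differential privacy in this model essentially amounts to pan-privacy, under which selecting among $d$ hypotheses requires $\Omega(\sqrt d/\varepsilon)$ users. Further laps are normally charged through composition. We show that they can improve privacy instead, and we determine by how much. With $K$ laps, $\tilde O((\sqrt{d/K}+d^{1/3})/\varepsilon)$ users suffice to learn any class of $d$ hypotheses that contains a perfect one. We prove a lower bound that matches up to logarithmic factors. It holds for all $\varepsilon\le1$ when each visit reads a freshly sampled record, and in the high-privacy regime when each user rereads a single record. The ring is thus polynomially stronger than pan-privacy, but in these regimes the gain stops after about $d^{1/3}$ laps, far short of a trusted curator.

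## 1 INTRODUCTION

Network differential privacy (Cyffers and Bellet, 2022) protects each user against the messages that any other user actually sees. Its simplest instance is a token that makes $K$ laps of a directed ring. For summation, Cyffers and Bellet show that such a token is as accurate as a trusted aggregator. They account for the laps by composition, so the privacy loss grows as $\sqrt K$. Their Appendix C identifies the case $K=1$ with pan-privacy and suggests that more complex protocols could do better.

Pan-private algorithms are poor at selection, a basic step in learning. It is not evident that more laps should help: users retain nothing between visits, so whoever holds the token sees the entire state of the computation. We ask how much additional laps can achieve.

**Related work.** Network DP has been extended to gossip averaging (Cyffers et al., 2022) and to random walks on general graphs (Cyffers et al., 2024). These works analyze particular noise-adding algorithms. Our lower bounds concern all token algorithms on the ring.

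A trusted curator learns any class of $d$ hypotheses from $O(\ln d/\varepsilon)$ records (Kasiviswanathan et al., 2008). Under pan-privacy (Dwork et al., 2010a; Amin et al., 2020), selection and parity learning require $\Omega(\sqrt d/\varepsilon)$ records, and noisy sums attain this up to logarithms. This result of Cheu and Ullman (2021) is the closest to ours, and our lower bound starts from their hybrid argument.

Selection through other restricted interfaces is studied by Asi et al. (2026). A second round makes the shuffle model as strong as a curator (Beimel et al., 2020), through secure computation among users who remember keys. Multi-pass lower bounds for learning (Lyu et al., 2023) constrain the size of the state, whereas our token may have any size.

**Our contributions.** Write
$$\Psi(d,K)=\sqrt{d/K}+d^{1/3}.$$
We first give a network DP algorithm that learns any realizable class of size $d$ from $\tilde O(\Psi/\varepsilon)$ users. At fixed accuracy and number of users, *its privacy loss decreases as $1/\sqrt K$* until $K\approx d^{1/3}$. For parities on $b$ bits, the exponential factor in the number of users falls from $2^{b/2}$ to $2^{b/3}$.

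We then show that *both terms of $\Psi$ are necessary*. If each visit samples a record from the user's data, as in stochastic gradient descent, the lower bound is $\Omega(\Psi/\varepsilon)$. If each user rereads one record, it is $\tilde\Omega(\min\{\Psi/\varepsilon,1/\varepsilon^2\})$. The latter is tight for $\varepsilon\le1/\Psi$. We do not settle that setting for larger $\varepsilon$.

**Paper outline.** Section 2 defines the model, Section 3 gives the algorithm, and Section 4 gives the lower bounds. Section 5 lists open questions. Complete proofs are in the appendix.

## 2 DECENTRALIZED MODEL AND LEARNING TASK

There are $n\ge3$ users on a directed ring, and records come from a finite set $\mathcal X$. The token is a bit string of unrestricted length, with a fixed initial value $\tau_0$. At step $t=1,\dots,T=nK$, the user $u\equiv t \pmod n$ reads a record $a$, draws $\tau_t$ from a kernel $R_t(a)(\tau_{t-1},\cdot)$, and sends it to the next user. The output is read from $\tau_T$, which user $n$ sends to user 1. This is the update $\tau\leftarrow\tau+g^k(\tau;D_u)$ of Cyffers and Bellet, with $g^k$ randomized.

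We consider two forms of local data.

- **Fixed records.** $D_u$ is one record, read at every visit.
- **Sampled records.** $D_u$ is a distribution on $\mathcal X$, and every visit reads an independent draw. This describes a large local dataset or a stationary source of readings.

**Network DP.** Two laws are $(\varepsilon,\delta)$-*close* if the probability of every event under each is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. The *view* of a user consists of all tokens that the user receives or sends. A curious user remembers all of them, although the algorithm uses no memory.

**Definition 1** (Cyffers and Bellet, 2022). An algorithm is $(\varepsilon,\delta)$-network DP if, for all $u\ne v$ and all inputs differing only in $D_u$, the two laws of the view of $v$ are $(\varepsilon,\delta)$-close.

**Learning task.** There are $d\ge2$ hypotheses, and $e_j(a)\in\{0,1\}$ indicates whether hypothesis $j$ errs on record $a$. Let $P$ be a distribution under which some hypothesis never errs. Fixed records are drawn independently from $P$. With sampled records, every $D_u$ equals $P$. An algorithm *learns* the class if, for every such $P$, it outputs a hypothesis of error at most $1/4$ with probability at least $2/3$. Privacy is required on all inputs.

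A class is *orthogonal* if the functions $\chi_j=1-2e_j$ are centered and orthonormal under some distribution $U$. Examples are the $d$ coordinate functions and the parities on $\log_2d$ bits, with $U$ uniform on labeled examples. Under $P_j=(1+\chi_j)U$, hypothesis $j$ never errs and every other hypothesis has error $1/2$.

Throughout, $\varepsilon,\delta\in(0,1]$, and $c,C$ are positive absolute constants that may change from line to line.

## 3 LEARNING WITH SEVERAL LAPS

### 3.1 Algorithm and Guarantees

The algorithm measures how long a bit survives on the token. Each hypothesis owns some bits, and users on whom it errs occasionally erase them. Two users push all bits very slightly toward $+1$. The bits of a perfect hypothesis accumulate these pushes. The bits of a bad hypothesis are erased in almost every lap, whatever any single user does, so they reveal very little.

Let $L=\ln(ndK/\delta)$ and $M=\lceil C_1L\rceil$ for a large constant $C_1$. Set $\lambda_0=80/n$ and $\lambda_1=4000L/n$. Let $S$ be the largest power of two not exceeding $\max\{1,\min\{K/2,d^{1/3}\}\}$.

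> **Algorithm 1** Private selection on the ring.
>
> Run the *screening stage* $\mathrm{Stage}(1,\lambda_0)$. If $S>1$, continue with the *main stages* $\mathrm{Stage}(s,\lambda_1)$ for $s=1,2,4,\dots,S$. Once an output is written, the token is only forwarded.
>
> $\mathrm{Stage}(s,\lambda)$:
>
> 1. User 1 draws a uniform set $J$ of $\lceil ds/S\rceil$ hypotheses. The token holds $J$ and, for each $j\in J$, $M$ uniform bits in $\{-1,1\}$.
> 2. For $s$ laps, each user reads a record $a$ and treats every bit independently as follows.
>    - *Erase.* If the bit belongs to $j$ and $e_j(a)=1$, replace it by a uniform bit with probability $\lambda$.
>    - *Push (users 1 and 2 only).* With probability $\gamma=1/(2s)$, replace it by a fresh bit of mean $1/2$.
> 3. *Read-out.* At the end of the last lap, user $n$ replaces each bit by a uniform bit with probability $1/2$. Hypothesis $j$ is *accepted* if its bits then average at least $1/128$. User $n$ clears the token and writes the least accepted index, if any, as the output.

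The algorithm takes one lap if $S=1$ and $2S\le K$ laps otherwise. The token has $O(dL)$ bits.

**Theorem 1.** *If $n\ge CL^3\,\Psi(d,K)/\varepsilon$, then Algorithm 1 learns any class of $d$ hypotheses and is $(\varepsilon,\delta)$-network DP, with either fixed or sampled records.*

*Sketch of proof* (see Appendix A). We ignore logarithms. In a stage of length $s$, one user changes the mean of a bad hypothesis's bit by about $\lambda/s$ per lap. The squares of these changes sum to $\lambda^2/s$, so all bad hypotheses together cost $\lambda^2d/S$.

A good hypothesis whose bits live for $\ell$ laps costs $\lambda^2s\ell$, and an adversarial input may have many of them. However, each would have stopped an earlier stage with probability about $\ell/S$. The lifetimes therefore sum to about $S$ at most in any stage that is likely to be reached. The total cost is $\lambda^2(d/S+S^2)$, and the privacy loss is its square root. ∎

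### 3.2 Discussion

Theorem 1 beats the pan-private barrier for every $\varepsilon\le1$, on the plain ring and without cryptography. Like the ring algorithms of Cyffers and Bellet, it assumes that users do not collude.

Two ingredients have familiar relatives. Randomizing a bit to signal disagreement is used in anonymous veto protocols (Broadbent and Tapp, 2007). Limiting privacy loss by stopping at the first success underlies the sparse vector technique and the selection algorithm of Liu and Talwar (2019). The additional idea here is to accumulate a weak push over many laps, so that the token records persistence although no user remembers anything.

## 4 LIMITS OF SEVERAL LAPS

### 4.1 Sampled Records

**Theorem 2.** *Let $\delta\le\varepsilon^2/(dK)$. Every $(\varepsilon,\delta)$-network DP algorithm that learns an orthogonal class in $K$ laps with sampled records has*
$$n\ge c\,\Psi(d,K)/\varepsilon.$$

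For $K=1$, the two forms of data are equivalent by convexity, and we recover the $\sqrt d/\varepsilon$ bound of Cheu and Ullman.

The proof uses privacy through a single property. Put $H^2(q',q)=\sum_\tau(\sqrt{q'(\tau)}-\sqrt{q(\tau)})^2$ and
$$\Delta(q',q)=H^2(q',q)+d\sum_\tau\big(q'(\tau)-8q(\tau)\big)_+ .$$
This function is jointly convex and at most $d+2$.

*Link $i$* carries the tokens sent by user $i$, at times $t_k=i+(k-1)n$ for $1\le k\le K$. Set $t_0=0$, and call $(t_{k-1},t_k]$ the $k$-th *window* of the link. Each user acts at most once in a window. For sampled inputs $\mu=(\mu_1,\dots,\mu_n)$, let $Q_{i,k}(\mu)$ be the transition law across this window, started from $\tau_{t_{k-1}}$.

**Definition 2.** For $\rho\ge1$, an algorithm is *$\rho$-stable* if, for every link $i$ and all $\mu,\mu'$ differing in $r\le1/\varepsilon$ coordinates,
$$\mathbb E_\mu\sum_k\Delta\big(Q_{i,k}(\mu'),Q_{i,k}(\mu)\big)\le\rho\,r^2\varepsilon^2 .$$
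The expectation is over the sampled execution on $\mu$.

**Proposition 1.** *Consider an orthogonal class and a $\rho$-stable algorithm. Suppose that, for every $j$, its sampled execution on $(P_j,\dots,P_j)$ outputs $j$ with probability at least $0.65$. Then $\varepsilon n\ge c\,\Psi(d,K)/\rho$.*

*Sketch of proof* (see Appendix B). Replace $U$ by $P_j$ one step at a time. On average over $j$, the distance between the outputs is at most about $\varepsilon n\sqrt{V/d}$, where $V$ is the total conditional variance of a test function along a link. The trivial bound $V\le K$ gives the first term of $\Psi$.

For the second term, we choose a test function that is maximal wherever the token is more likely under $U$ than under $P_j$. It can then drift upward only at states that are at least as likely under $P_j$, where privacy around the input $P_j$ controls it. This gives $V=O(\rho(1+\varepsilon n))$ for every $K$. ∎

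Appendix C deduces Theorem 2 by showing that privacy implies $O(1)$-stability.

### 4.2 Fixed Records

A fixed record correlates the visits of its owner, so it can serve as a form of memory. We show that this has little effect when $n\varepsilon^2$ is small.

**Theorem 3.** *There is a constant $C_0$ such that the following holds for $\delta\le(\varepsilon/(dK))^{C_0}$. Every $(\varepsilon,\delta)$-network DP algorithm that learns an orthogonal class in $K$ laps with fixed records has*
$$n\ge\frac{c}{\ln(dK/\varepsilon)}\,\min\Big\{\frac{\Psi(d,K)}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}.$$

*Sketch of proof* (see Appendix D). When $n\varepsilon^2$ is small, the transcript of a link barely changes the law of the records. Redrawing them at each visit then changes the transcript by a small $\chi^2$-divergence, up to a negligible error. This transfers both accuracy and stability to the sampled execution. ∎

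### 4.3 Discussion

Take $\delta$ to be a sufficiently small inverse polynomial in $dK/\varepsilon$. The optimal number of users is then $\tilde\Theta(\Psi/\varepsilon)$ for sampled records, and also for fixed records when $\varepsilon\le1/\Psi$. The latter condition corresponds to $\varepsilon\lesssim1/\sqrt n$.

The obstruction is the absence of private memory. If users kept secrets between visits, any two could agree on a key by adding random strings sent along the two arcs between them. Secure computation (Ben-Or et al., 1988) would then emulate a curator.

## 5 PERSPECTIVES

The main remaining question is whether the term $1/\varepsilon^2$ can be removed from Theorem 3. For fixed records, constant $\varepsilon$ and $K\ge2$, we have only the upper bound. Our algorithm also relies on realizability and on $\delta>0$, so agnostic selection and pure privacy remain open. Finally, the lower bound uses the fixed order of the ring, and it would be interesting to find its counterpart for random walks.

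# APPENDIX

## A Proof of Theorem 1 (Learning with Several Laps)

Treat a fixed record as a point mass, and put $m_j=\sum_u\mathbb E_{a\sim D_u}e_j(a)$. Let $\Lambda=C_1L\ge2$. The assumption on $n$ ensures that $\lambda s\Lambda\le1/10$ in every stage.

**Conditioning on the records.** Call the sequence of records read *regular* if, for every $j$ and every $n$ consecutive steps, the number of errors of $j$ lies in $[m_j/2-\Lambda,\,2m_j+\Lambda]$. By Chernoff's inequality and a union bound, this holds even with $\Lambda-1$ in place of $\Lambda$, except with probability $\delta/20$.

Given an input $D'$ that differs only at user $u$, use the same draws for all other users. Each count changes by at most one, so both sequences are regular *for the same numbers $m_j$*. From now on we condition on two such sequences. Within a stage, the bits then evolve independently.

**Acceptance and accuracy.** Call an erasure or a push a *reset*. A read-out bit has mean $\pi/4$, where $\pi$ is the probability that its last reset was a push.

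If $\lambda sm_j\le1/5$, consider the $s$ disjoint events that user 2 pushes in a given lap and no reset follows. They give
$$\pi\ge s\gamma(1-\gamma)^{2s}\big(1-\lambda s(2m_j+\Lambda)\big)\ge\tfrac12\cdot\tfrac14\cdot\tfrac12=\tfrac1{16}.$$
If $\lambda m_j\ge10$, note that the last reset can be a push only if none of users $3,\dots,n$ erases the bit in the last lap. Hence
$$\pi\le\exp\big(-\lambda(m_j/2-\Lambda-2)\big)\le e^{-4.8}\le\tfrac1{64}.$$
By Hoeffding's inequality, the following holds for all executed stages and all $j\in J$, except with probability $\delta/40$:
$$\lambda sm_j\le\tfrac15\ \Rightarrow\ j\text{ is accepted},\qquad \lambda m_j\ge10\ \Rightarrow\ j\text{ is rejected}.\tag{1}$$

The last stage includes every hypothesis, and a perfect one has $m_j=0$. So (1) implies that some $j$ is output and that $m_j<n/8$. With sampled records, its error is $m_j/n$. With fixed records, every hypothesis of error above $1/4$ has $m_j\ge n/8$, except with total probability $de^{-n/32}$. This proves accuracy.

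**A modified view.** Define
$$G=\{j:m_j\le n/400\},\qquad G_s=\{j:\lambda_1sm_j\le1/5\}\subseteq G.$$
Call the screening stage *crowded* if $|G|\ge S\Lambda$, and main stage $s$ crowded if $|G_s|\ge S\Lambda/s$. In a crowded stage, $J$ misses the set in question with probability at most $e^{-\Lambda}\le\delta/40$. Otherwise (1) makes the algorithm stop. Also by (1), main stages reject all $j\notin G$.

Fix an observer $v\ne u$, and modify the experiment in two ways: main stages never accept $j\notin G$, and the execution ends after the first crowded stage. On either input, this changes the view by at most $\delta/20$ in total variation.

We also reveal to $v$ all read-out bits of the screening stage, and those of $G\cap J$ in the main stages. Every stopping decision and the output are now functions of revealed bits. The sets $J$ and the observer's own steps have the same conditional laws on both inputs. The likelihood ratio is therefore a product over the received bits and the revealed read-out bits.

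**Cost of one bit.** For each such bit, let $p,p'$ be its two conditional laws, and call $\sum(p'-p)^2/p$ its *cost*. There are three cases.

*First receipt in a stage.* Both values have probability at least $1/4$, and the two means differ by at most $\lambda\gamma$. The cost is $O(\lambda^2/s^2)$.

*Read-out.* Both values have probability at least $1/4$, and the means differ by $O(\lambda)$. The cost is $O(\lambda^2)$.

*Later receipt.* Suppose that $v$ last sent the value $z$. Let $A$ be the probability that no reset occurs before the bit returns. Let $\kappa\le2\gamma$ be the probability that a reset occurs and the last one is a push. The returning bit has mean $Az+\kappa/2$, and each value has probability at least $(1-A)/4$.

These $n-1$ steps include user 1 or user 2, and at least $m_j/2-\Lambda-1$ errors. Since $\lambda(\Lambda+1)\le\gamma/2$,
$$A\le e^{-(\gamma+\lambda m_j)/2},\qquad\text{so}\qquad\frac1{1-A}\le1+\frac2{\gamma+\lambda m_j}.$$
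Changing the record of $u$ changes $A$ by at most $2\lambda A$ and $\kappa$ by at most $2\lambda\gamma$. The cost is thus $O(\lambda^2(A+\gamma)^2/(1-A))$.

In a main stage, a hypothesis $j\notin G$ has $A\le e^{-5L}\le1/d$, so the cost is $O(\lambda_1^2/s^2)$. For $j\in G$ it is $O(\lambda_1^2\ell_j(s))$, where
$$\ell_j(s)=\min\{s,\ 1+1/(\lambda_1m_j)\}.$$

In all three cases, $|p'/p-1|\le C\lambda_1S\le1/2$.

**Total cost.** Main stage $s$ costs at most
$$CM\lambda_1^2\Big(\frac dS+s\sum_{j\in G}\ell_j(s)\Big),$$
and screening costs at most $CM\lambda_1^2d/S$.

For $j\in G$, let $s^*$ be the least power of two with $j\notin G_{s^*}$, capped at $s$. With $s'$ ranging over powers of two,
$$\ell_j(s)\le6s^*=6\Big(1+\sum_{s'<s}s'\,\mathbf 1\{j\in G_{s'}\}\Big).$$
The modified experiment reaches stage $s$ only if no earlier stage is crowded. In that case
$$\sum_{j\in G}\ell_j(s)\le6|G|+6\sum_{s'<s}s'|G_{s'}|\le CSL^2.$$
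Summing over stages, the total cost is always at most $B=CL^5(d/S+S^2)/n^2$.

We conclude as in advanced composition (Dwork et al., 2010b). Each term $\ln(p/p')$ of the privacy loss has absolute value $O(\lambda_1S)$. Its conditional mean and second moment are at most a constant times its cost. By Freedman's martingale inequality, the loss is at most
$$C\big(B+\sqrt{BL}+\lambda_1SL\big)\le\varepsilon$$
except with probability $\delta/20$. The argument is symmetric in the two record sequences. Undoing the modification and the conditioning gives a total additive error of at most $(3+e)\delta/20\le\delta$. ∎

## B Proof of Proposition 1 (Stable Algorithms)

Write $\langle p,f\rangle=\sum_\tau p(\tau)f(\tau)$. For $f$ with values in $[0,1]$,
$$|\langle q-p,f\rangle|\le2H(q,p)\sqrt{\mathrm{Var}_pf}+H^2(q,p),\tag{2}$$
$$\langle q,f\rangle\le2\langle p,f\rangle+2H^2(q,p).\tag{3}$$
For (2), center $f$ under $p$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz. For (3), use $q\le2p+2(\sqrt q-\sqrt p)^2$.

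**Lemma 1.** *Let $(Y_l)$ be a finite adapted process in $[0,1]$, with total upward drift $D_+=\sum_l\mathbb E(\mathbb E[Y_{l+1}\mid\mathcal F_l]-Y_l)_+$. Along any deterministic subsequence $(l_k)$,*
$$\sum_k\mathbb E\,\mathrm{Var}(Y_{l_k}\mid\mathcal F_{l_{k-1}})\le3+2D_+.$$

*Proof.* The total downward drift is at most $D_++1$. The $k$-th term is at most
$$\mathbb EY_{l_k}^2-\mathbb EY_{l_{k-1}}^2+2\,\mathbb E\big(Y_{l_{k-1}}-\mathbb E[Y_{l_k}\mid\mathcal F_{l_{k-1}}]\big)_+ .$$
The squares telescope to at most 1. The last expectation is at most the downward drift between $l_{k-1}$ and $l_k$. ∎

Fix $j$. Superscripts 0 and 1 refer to the sampled executions on $U^n$ and $P_j^n$. We write $p_t^b$ for the law of $\tau_t$, $R_t^b$ for the kernel at step $t$, and $R^b_{t,t'}$ for the kernel from time $t$ to time $t'$.

**The test function.** Let $Z_t=\{\tau:p_t^0(\tau)>p_t^1(\tau)\}$. As in optimal stopping, define backward in time
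$$f_T=\mathbf 1_{Z_T},\qquad f_{t-1}=\begin{cases}1&\text{on }Z_{t-1},\\ R_t^1f_t&\text{elsewhere.}\end{cases}$$
The difference $f_{t-1}-R_t^1f_t$ is nonnegative and supported on $Z_{t-1}$. Hence $f_t(\tau_t)$ is a supermartingale in execution 1. Moreover, the identity
$$p_t^0-p_t^1=(p_{t-1}^0-p_{t-1}^1)R_t^1+p_{t-1}^0(R_t^0-R_t^1)$$
implies
$$\langle p_t^0-p_t^1,f_t\rangle\le\langle p_{t-1}^0-p_{t-1}^1,f_{t-1}\rangle+\langle p_{t-1}^0(R_t^0-R_t^1),f_t\rangle .$$

Let $\mu^{i,j}$ be $U^n$ with coordinate $i$ replaced by $P_j$. When $t=t_k$ on link $i$, the last term equals $\mathbb E^0\langle Q_{i,k}(U^n)-Q_{i,k}(\mu^{i,j}),f_t\rangle$. Summing over $t$ and using (2) and Cauchy–Schwarz, we obtain
$$\mathrm{TV}(p_T^0,p_T^1)\le\sum_{i=1}^n\big(2\sqrt{\alpha_{ij}V_{ij}}+\alpha_{ij}\big),\tag{4}$$
where
$$\alpha_{ij}=\mathbb E^0\sum_kH^2\big(Q_{i,k}(\mu^{i,j}),Q_{i,k}(U^n)\big),\qquad V_{ij}=\sum_k\mathbb E^0\,\mathrm{Var}\big(f_{t_k}(\tau_{t_k})\mid\tau_{t_{k-1}}\big).$$

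**Bounding the variance.** We claim that
$$V_{ij}\le C\min\{K,\ \rho(1+\varepsilon n)\}.\tag{5}$$
The bound $K$ is immediate. For the other, partition the users into at most $2\varepsilon n+2$ consecutive blocks of size at most $1/\varepsilon$, with boundaries at links $i$ and $n$. We bound the upward drift of $f_t(\tau_t)$ in execution 0, observed at block boundaries.

Fix a block, and suppose that it occupies the steps $(t,t']$ in some lap. On $Z_t$ there is no upward drift, since $f_t=1$. Outside $Z_t$ we have $p_t^0\le p_t^1$. Therefore
$$\mathbb E^0(R^0_{t,t'}f_{t'}-f_t)_+\le\mathbb E^1(R^0_{t,t'}f_{t'}-f_t)_+,$$
where the functions are evaluated at $\tau_t$.

The last lap contributes at most 1. In any other lap, put $g=f_{t'}-R^1_{t',t+n}f_{t+n}$, which takes values in $[0,1]$. Since $f_t\ge R^1_{t,t+n}f_{t+n}$,
$$(R^0_{t,t'}f_{t'}-f_t)_+\le\big|(R^0_{t,t'}R^1_{t',t+n}-R^1_{t,t+n})f_{t+n}\big|+R^0_{t,t'}g.\tag{6}$$
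We apply stability with $\mu=P_j^n$, and with $\mu'$ obtained by giving the block the input $U$.

The first term of (6) compares the window kernels of $\mu'$ and $\mu$ on the link *entering* the block. Their expected squared Hellinger distances sum over laps to at most $\rho$. The conditional variances of $f$ in execution 1 sum to at most 3, by Lemma 1 with $D_+=0$. By (2), this term contributes at most $2\sqrt{3\rho}+\rho$.

For the second term, (3) gives
$$\mathbb E^1R^0_{t,t'}g\le2\big(\mathbb E^1f_t(\tau_t)-\mathbb E^1f_{t+n}(\tau_{t+n})\big)+2H^2(p_t^1R^0_{t,t'},\,p^1_{t'}).$$
The first part telescopes over laps to at most 2. By convexity, the squared Hellinger distance is at most the expected one between the window kernels of $\mu'$ and $\mu$ on the link *leaving* the block. So the second part sums to at most $2\rho$.

Each block thus contributes at most $10\rho$, and $D_+\le20\rho(1+\varepsilon n)$. Lemma 1 yields (5).

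**Averaging over hypotheses.** Fix a window of link $i$ and its initial token. Let $q_a$ be the transition law when user $i$ reads $a$ and all other inputs are $U$. With $a\sim U$, put
$$\bar q=\mathbb E_aq_a,\qquad q^j=\mathbb E_a(1+\chi_j(a))q_a .$$
These are $Q_{i,k}(U^n)$ and $Q_{i,k}(\mu^{i,j})$. Split $q_a-\bar q=y_a+z_a$, where $y_a=\min\{q_a,8\bar q\}-\bar q$ and $z_a=(q_a-8\bar q)_+$.

Pointwise in the next token, Bessel's inequality gives
$$\sum_j(\mathbb E_a\chi_jy_a)^2\le\mathbb E_ay_a^2\le15\,\bar q\;\mathbb E_a(\sqrt{q_a}-\sqrt{\bar q})^2 .$$
For each $j$, we also have $(\mathbb E_a\chi_jz_a)^2\le(\mathbb E_az_a)^2\le\bar q\,\mathbb E_az_a$. Since $H^2(q^j,\bar q)\le\sum_\tau(q^j-\bar q)^2/\bar q$, it follows that
$$\sum_jH^2(q^j,\bar q)\le30\,\mathbb E_a\Delta(q_a,\bar q).$$
Stability with $r=1$ now gives $\sum_j\alpha_{ij}\le30\rho\varepsilon^2$.

**Conclusion.** Execution 0 outputs $j$ with probability at most $1/d\le1/2$ on average over $j$. The left side of (4) therefore averages at least $0.15$. By (5) and Jensen's inequality,
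$$(\varepsilon n)^2\,\rho\,\min\{K,\rho(1+\varepsilon n)\}\ge cd.$$
The first entry of the minimum gives $\varepsilon n\ge c\sqrt{d/(\rho K)}$. The second gives $\varepsilon n\ge cd^{1/3}\rho^{-2/3}$ if $\varepsilon n\ge1$, and $\varepsilon n\ge c\sqrt d/\rho$ otherwise. Together these prove the proposition. ∎

## C Proof of Theorem 2 (Sampled Records)

**Lemma 2.** *Let $P,P'$ be $(\eta,\zeta)$-close laws of a sequence $(\omega_1,\dots,\omega_K)$, with $\eta\le1$. Let $P_k,P_k'$ be any versions of their conditional laws given $\omega_{<k}$, and put $W=\sum_k\Delta(P_k',P_k)$. For all $y\ge0$,*
$$\mathbb E_P(W-C\eta^2y)_+\le C(\eta^2e^{-y}+dK\zeta).$$

*Proof.* We may assume $\zeta<1$. By the characterization of Kairouz et al. (2015), there are $(\eta,0)$-close laws $\tilde P,\tilde P'$ with $P\ge(1-\zeta)\tilde P$ and $P'\ge(1-\zeta)\tilde P'$. Given any prefix, their remaining coordinates have $(2\eta,0)$-close laws.

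Let $h_k=H^2(\tilde P_k',\tilde P_k)$, which is determined by $\omega_{<k}$. The inequality $H^2\le\mathrm{KL}$ and the chain rule give
$$\mathbb E_{\tilde P}\Big[\sum_{l\ge k}h_l\,\Big|\,\omega_{<k}\Big]\le2\eta(e^{2\eta}-1)\le13\eta^2 .$$
Expand $(\sum_kh_k)^r$ over ordered indices and apply this bound repeatedly, as in Khasminskii's lemma. The $r$-th moment is at most $r!\,(13\eta^2)^r$, so
$$\mathbb E_{\tilde P}\exp\Big(\sum_kh_k/(26\eta^2)\Big)\le2.$$

Since $e^{2\eta}\le8$, the triangle inequality gives
$$\Delta(P_k',P_k)\le3h_k+Cd\big(\mathrm{TV}(P_k,\tilde P_k)+\mathrm{TV}(P_k',\tilde P_k')\big).$$
These two distances have expectation at most $2\zeta$ under $\tilde P$ and $\tilde P'$ respectively, and $\tilde P\le e\tilde P'$. This proves the bound under $\tilde P$. Passing to $P$ adds at most $(d+2)K\zeta$. ∎

Both endpoints of a link see its transcript, so the transcript is $(\varepsilon,\delta)$-DP in the data of *every* user. By group privacy, changing $r\le1/\varepsilon$ inputs gives $(r\varepsilon,er\delta)$-close transcripts. Lemma 2 with $y=0$ and $\delta\le\varepsilon^2/(dK)$ shows that the algorithm is $O(1)$-stable. On input $P_j^n$, the only valid output is $j$, so Proposition 1 applies. ∎

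## D Proof of Theorem 3 (Fixed Records)

We may take $\delta=(\varepsilon/(dK))^{C_0}$. Put $L_0=\ln(1/\delta)$. Assume that $n\varepsilon^2L_0\le c_0$ for a small constant $c_0$, since otherwise the theorem holds.

Call a quantity *negligible* if it is at most $(dK/\varepsilon)^C\delta^c$, with $C,c$ independent of $C_0$. Since $n\le\varepsilon^{-2}$, factors of $n$ preserve negligibility. We choose $C_0$ last, so that all negligible quantities below are at most $(\varepsilon/(dK))^{10}$.

Run the same kernels on sampled records. We show that the resulting algorithm is $O(L_0)$-stable and that its output law moves by at most $1/100$. Proposition 1 then proves the theorem.

Fix a link and a product law $\mu$ on $\mathcal X^n$. For fixed records $x$, let $P_x$ be the law of the link transcript $\omega$, with transitions $Q_k(x)$. Put $\bar P=\mathbb E_{x\sim\mu}P_x$. Let $P^\mu$ be the law of the transcript with sampled records. Each user acts at most once per window, so $P^\mu$ has transitions $Q_k(\mu)=\mathbb E_{x\sim\mu}Q_k(x)$.

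**The posterior stays close to the prior.** Fix $k$, and let
$$w_k(x)=P_x(\omega_{\le k})/\bar P(\omega_{\le k}),$$
with $w_k=1$ on prefixes of probability zero. Let $\hat w_k$ be $w_k$ clipped to $[1/2,2]$. Draw $\omega\sim\bar P$ and $x\sim\mu$ independently. We claim that
$$\mathbb P(w_k\ne\hat w_k)\ \text{ and }\ \mathbb E|w_k-\hat w_k|\ \text{ are negligible.}\tag{7}$$
The argument is in the spirit of the max-information bound of Rogers et al. (2016).

Consider the martingale $w^{(u)}=\mathbb E[w_k\mid\omega,x_1,\dots,x_u]$, which starts at 1. The laws of the transcript given $x_{\le u}$ and given $x_{<u}$ are $(\varepsilon,\delta)$-close. Hence
$$\mathbb E\big(|w^{(u)}-w^{(u-1)}|-2\varepsilon w^{(u-1)}\big)_+\le2\delta .$$
Stop the martingale when it leaves $[1/2,2]$. Clip its increments to $[-4\varepsilon,4\varepsilon]$ and recenter them. This yields a martingale with increments bounded by $8\varepsilon$, at an $L^1$ cost of at most $4n\delta$. By the inequalities of Azuma and Markov,
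$$\mathbb P(\text{exit})\le2e^{-1/(2048n\varepsilon^2)}+16n\delta,$$
which is negligible when $c_0\le1/2048$. Optional stopping also gives $\mathbb E[w_k;\text{exit}]\le6\,\mathbb P(\text{exit})+2n\delta$. This proves (7).

**Costs under $\bar P$.** Let $x'$ be obtained from $x\sim\mu$ by redrawing $r$ specified coordinates from any product law, where $1\le r\le1/\varepsilon$. Define
$$\bar W(\omega)=\mathbb E_{x,x'}\sum_k\Delta(Q_k(x'),Q_k(x)).$$
For fixed $x,x'$, apply group privacy and Lemma 2 with $y=L_0$. The excess of the inner sum over $Cr^2\varepsilon^2L_0$ has negligible expectation under $P_x$.

This sum is always at most $(d+2)K$, and $\bar P(\omega)\le2P_x(\omega)$ unless $w_K(x)<1/2$. By (7), the excess also has negligible expectation when $\omega\sim\bar P$ is independent of $(x,x')$. The inequalities of Jensen and Markov now show that
$$\bar P\big(\bar W>2Cr^2\varepsilon^2L_0\big)\ \text{ is negligible.}\tag{8}$$

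Next, let $Y_k=\mathbb E_{x,\tilde x}H^2(Q_k(x),Q_k(\tilde x))$ for independent $x,\tilde x\sim\mu$. This quantity is determined by $\omega_{<k}$. The Efron–Stein inequality, applied to $\sqrt{Q_k(x)}$, gives
$$Y_k\le\sum_u\mathbb E\,H^2(Q_k(x^{(u)}),Q_k(x)),$$
where $x^{(u)}$ is $x$ with coordinate $u$ resampled. Applying (8) to each $u$, we get
$$\sum_kY_k\le\theta:=2Cn\varepsilon^2L_0\le2Cc_0$$
except with negligible $\bar P$-probability.

**Passing to sampled records.** The $k$-th transition of $\bar P$ is $\mathbb E_x[w_{k-1}(x)Q_k(x)]$. Define a law $\hat P$ whose $k$-th transition is
$$\hat P_k=\frac{\mathbb E_x[\hat w_{k-1}(x)Q_k(x)]}{\mathbb E_x\hat w_{k-1}(x)}\quad\text{if }\sum_{l\le k}Y_l\le\theta,\qquad \hat P_k=Q_k(\mu)\quad\text{otherwise.}$$
We have $\mathrm{TV}(\bar P,\hat P)\le\sum_k\mathbb E_{\bar P}\mathrm{TV}(\bar P_k,\hat P_k)$, which is negligible by (7) and the bound on $\sum_kY_k$.

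In the first case of the definition, the normalized weights lie in $[1/4,4]$. Thus $Q_k(\mu)\le4\hat P_k$, and convexity gives $H^2(Q_k(\mu),\hat P_k)\le4Y_k$. It follows that $\chi^2(Q_k(\mu)\,\|\,\hat P_k)\le36Y_k$. In the second case, the divergence is zero.

The conditional divergences therefore sum to at most $36\theta$ on every path. The squared likelihood ratio, divided by the running product of the factors $1+\chi^2$, is a $\hat P$-martingale. Hence
$$1+\chi^2(P^\mu\,\|\,\hat P)\le e^{36\theta}.$$

For small $c_0$, this gives $\mathrm{TV}(P^\mu,\bar P)\le1/100$. On link $n$, that is the required statement about outputs.

It also gives $P^\mu(E)\le\sqrt{2\hat P(E)}$ for every event $E$, so (8) holds under $P^\mu$ as well. Since $\bar W\le(d+2)K$, we obtain $\mathbb E_{P^\mu}\bar W\le Cr^2\varepsilon^2L_0$.

Finally, let $\mu'$ differ from $\mu$ in $r$ coordinates, and redraw those coordinates from $\mu'$. Convexity gives $\sum_k\Delta(Q_k(\mu'),Q_k(\mu))\le\bar W$. This is $O(L_0)$-stability, and the proof is complete. ∎
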